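# Sampling Tree Fragments from Forests with a Guaranteed Rate of Convergence

Claude

*Autonomous unpublished manuscript*

*We ask how quickly trees can be sampled from a forest when their probabilities depend on fragments of unbounded size. The top–down sampler of Chung et al. (2014) converges for strictly positive distributions, but we show that it can need exponentially many sweeps even for the uniform one. We modify it to keep a pool of subtrees at each node, and prove that the modified sampler converges to any target distribution, from any tree in its support, at an explicit geometric rate. Suppose that composing two Tree Substitution Grammar rules multiplies their weight by at most $K$, and that the forest $\langle V,E\rangle$ has at most $d$ tails per hyperedge and $n$ nodes per tree. Then $O(|E|+(1+K)^{d+1}n|V|\log(1/\varepsilon))$ evaluations of otherwise arbitrary rule weights give a sample with error $\varepsilon$. Separate lower bounds show that no algorithm can avoid the term $|E|$, the term $n|V|$, or a dependence of the form $K^{\Omega(d)}$.*

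## 1. Introduction

When the weight of a tree is a product over its hyperedges, exact samples can be drawn using inside probabilities (Chappelier and Rajman 2000). In learning a Tree Substitution Grammar (TSG), every fragment of every tree is a candidate rule, and this method is available only for priors of a special form (Cohn and Blunsom 2010). Chung et al. (2014) therefore proposed a Gibbs sampler that sweeps down the current tree and corrects each choice by a density factor. Their Theorem 1 states that it converges whenever every tree has positive probability. It gives no rate. Peng and Gildea (2014) improved the sampler empirically with type-based moves.

Rates are known for related samplers on sequences. Particle Gibbs (Andrieu, Doucet, and Holenstein 2010) keeps the current sample inside a population of candidates, and Whiteley (2010) added a backward pass through this population. Andrieu, Lee, and Vihola (2018) and Lindsten, Douc, and Moulines (2015) showed that, under stability conditions, a population linear in the sequence length gives a constant rate. Karjalainen et al. (2023) obtained logarithmic mixing time with a constant population for strongly mixing hidden Markov models. Divide-and-conquer methods propagate populations up a single fixed tree (Lindsten et al. 2017; Kuntz, Crucinio, and Johansen 2024). None of these results treats a forest, where the tree is itself random and its alternatives share nodes.

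For forests, the closest work concerns counting and sampling the distinct words of an ambiguous grammar (Meel and de Colnet 2026). In particular, Vatsa and Eiers (2026) build weighted lists bottom–up and analyze them by planting one fixed derivation. Their sampler has error inversely proportional to the list size, and their analysis relies on the substitution property of context-free languages.

In this article, we combine such lists with the top–down sweep. The resulting convergence theorem needs no positivity assumption and gives an explicit rate (Theorem 1). We follow Andrieu, Lee, and Vihola in bounding a transition probability through a process in which two samples are planted. With a top–down sweep and non-local weights, the second sample changes as the process runs. Our main technical step is therefore a bound that holds for adaptively planted subtrees.

For TSGs, we then show that a one-sided bound on the benefit of composing two rules controls the rate (Theorem 2). To our knowledge, this is the first polynomial guarantee for black-box weights of this kind on forests of bounded arity. The price is that each sweep visits the whole forest.

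Section 2 develops the sampler and proves both theorems. Section 3 gives lower bounds for all samplers, and Section 4 applies the results to grammar learning.

## 2. Sampling Trees from Pools

A **forest** $H=\langle V,E\rangle$ is a finite acyclic hypergraph in which every node is reachable from the root. Node $v$ heads $\deg(v)\ge1$ hyperedges, each with between $0$ and $d$ tails. A tree at $v$ has the form $e(s_1,\dots,s_k)$, where $e$ has head $v$ and tails $u_1,\dots,u_k$, and $s_i$ is a tree at $u_i$. We write $T_v$ for the set of trees at $v$, and $u\preceq v$ if $u$ occurs in one of them. Trees have at most $n$ nodes, and $P$ is the desired distribution on trees at the root.

As is implicit in Chung et al. (2014), no tree uses a node twice. Equivalently, distinct tails of a hyperedge have disjoint sets of descendants. Hence, if $u\preceq v$ and both lie in a tree, then $u$ lies at or below $v$ in that tree.

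An example shows why the original sampler must be changed. That sampler stores one hyperedge at every node. Let $Q(s)=\prod_{v\in s}1/\deg(v)$. A sweep starts at the root, where it selects among the stored alternatives $s$ in proportion to $P(s)/Q(s)$. In the stationary distribution $P_z$, the current tree has law $P$, and the hyperedges stored outside it are independent and uniform (Chung et al. 2014, Equation (2) and Lemma 1).

Their first figure is a forest with five trees, whose values of $Q$ are $\frac12,\frac18,\frac18,\frac18,\frac18$. Join $k$ copies of it into a *side*, using $k-1$ nodes with one binary hyperedge each. Give a new root two unary hyperedges, leading to disjoint left and right sides. The result has $12k-1$ nodes.

**Proposition 1**
Let $P$ be uniform on this forest, and let $j<\frac12(10/9)^k$. From some initial state, the tree produced by $j$ sweeps of the original sampler is at total variation distance more than $1/4$ from $P$.

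**Proof**
Under $P_z$, the probability that the left side is active and the two sides store $s$ and $s'$ is $\frac12 5^{-k}Q(s')$. The root then switches with probability $Q(s)/(Q(s)+Q(s'))\le\frac12\sqrt{Q(s)/Q(s')}$. A stationary sweep thus moves from left to right with probability at most

$$\tfrac14\,5^{-k}\Big(\sum_s\sqrt{Q(s)}\Big)^2=\tfrac14\,(9/10)^k .$$

Start from $P_z$ conditioned on the left side being active. By stationarity, the law of the state is at most $2P_z$ at all times. After $j$ sweeps, the right side is therefore active with probability at most $\frac j2(9/10)^k<\frac14$. The same holds for some fixed initial state, whereas $P$ gives the right side probability $\frac12$. ■

The difficulty is that a large subtree made of uniform choices is almost never typical of $P$. We will instead build the alternatives one level at a time, reweighting them at each level.

### 2.1 Choosing a Guide

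A **guide** consists of scores $g_v:T_v\to[0,\infty)$ and hyperedge weights $a(e)\ge0$. The root score, written $g$, must equal $ZP$ for some possibly unknown $Z>0$. Define

$$b_v(e(s_1,\dots,s_k))=a(e)\prod_i g_{u_i}(s_i),\qquad B_v=\sum_{s\in T_v} b_v(s),\qquad q_v=b_v/B_v,$$

with $q_v=0$ if $B_v=0$. We require that $b_v(s)>0$ whenever $g_v(s)>0$. In particular, all subtrees of a tree with positive score have positive score.

A **context** $c$ from $v$ to $u$ is a tree at $v$ whose subtree at $u$ has been removed, and $c[s]$ is the result of inserting $s\in T_u$. We allow the empty context, for which $u=v$. The **context constant** of the guide is the least $C$ such that

$$g_v(c[s])\le C\,q_u(s)\sum_{s'\in T_u}g_v(c[s'])\qquad\text{for all }v,u,c,s. \tag{1}$$

This is a forest analogue of condition (A1) of Andrieu, Lee, and Vihola (2018). If the left side is positive, so is $q_u(s)$, and hence $C$ is finite. Summing over $s$ shows that $C\ge1$.

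Every $P$ has a guide. The **uniform guide** takes $g_v=Q$ below the root and $a(e)=1/\deg(v)$ for each $e$ with head $v$. Its constant can be exponentially large, and we construct better guides in Sections 2.3 and 2.4.

**Table 1**
Notation

| Symbol | Meaning |
|---|---|
| $n$, $d$ | maximum nodes per tree, maximum tails per hyperedge |
| $g_v$, $b_v$ | score of a tree, and its prediction from the children's scores |
| $C$ | context constant |
| $N$ | pool size |
| $p_v$ | distribution from which the pool at $v$ is drawn |
| $\phi_v$, $\psi_v$ | density factor of a tree, and product of its children's factors |

### 2.2 Pools and Sampling Schedule

The **pool** at $v$ is a multiset of $N$ trees from $T_v$, with multiplicities $m_v(s)$. Each pool determines a **density factor** $\phi_v$. Once the pools below $v$ are filled, put

$$\psi_v(e(s_1,\dots,s_k))=\prod_i\phi_{u_i}(s_i),\qquad \hat B_v=\sum_s b_v(s)\psi_v(s),\qquad p_v=b_v\psi_v/\hat B_v .$$

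To fill the pool at $v$, we may first **plant** specified trees having $p_v>0$. The remaining members are independent draws from $p_v$. If $\hat B_v=0$, the pool is left empty. For $s$ in the pool, set

$$\phi_v(s)=\frac{m_v(s)\hat B_v}{N\,b_v(s)}=\frac{m_v(s)}{N\,p_v(s)}\,\psi_v(s), \tag{2}$$

and set $\phi_v(s)=0$ otherwise. Every subtree of a pool member belongs to its own node's pool.

No sum over $T_v$ is needed in an implementation. With $\hat Z_u=\sum_s g_u(s)\phi_u(s)$, we have $\hat B_v=\sum_e a(e)\prod_i\hat Z_{u_i}$. To draw from $p_v$, choose $e$ in proportion to its term in this sum, and then choose each $s_i$ from its pool in proportion to $g_{u_i}\phi_{u_i}$. At the root we write $\hat Z$.

A **top–down schedule** starts at the root and repeatedly selects an unvisited node of the current tree whose parent has been visited. The selection may be any function of the hyperedges chosen at the visited nodes. Depth-first and breadth-first order are examples. At a node $v$ with context $c$ in the current tree, we choose a new subtree $s$ with probability

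$$U(s)\propto g(c[s])\,\phi_v(s). \tag{3}$$

**Algorithm 1** One sweep of the pooled sampler.

```
Require: a tree t with P(t) > 0, a guide, and a pool size N ≥ 2.
1: for each node v of the forest, bottom–up, do
2:     fill the pool at v, planting the subtree t_v if v occurs in t
3: while the current tree has an unvisited node do
4:     let v be the next node in the schedule
5:     resample the subtree at v according to Equation (3)
```

By induction, each planted subtree $t_v$ has $p_v(t_v)>0$. In line 5, the current subtree is always in the pool, so Equation (3) is well defined.

For the uniform guide, $\hat B_v=1$ and $\phi_v(s)=\frac{m_v(s)}N\prod_{u\in s}\deg(u)$. Equation (3) is then the update rule of Chung et al., applied to the members of the pool.

### 2.3 Rate of Convergence

Let $M(t,t')$ be the probability that one sweep takes $t$ to $t'$, where both trees are in the support of $P$. The hyperedge chosen at a node does not change later in the sweep. Thus $t'$ determines the order $v_1,\dots,v_k$ in which its nodes are visited.

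A **run** ending in $t'$ consists of the pools $\omega$ and the trees $t^1,\dots,t^k=t'$ obtained after each visit. Splitting at $v_i$, write $t^i=c_i[s_i]$ and, for $i\ge2$, $t^{i-1}=c_i[r_i]$. Let $U_i$ denote the distribution (3) for $c_i$. The run has probability

$$F_t=\mu_t(\omega)\prod_{i=1}^kU_i(s_i),$$

where $\mu_t$ is the law of the pools when $t$ is planted. We also allow $t=\emptyset$, meaning that nothing is planted; in that case the sweep fails if $\hat Z=0$.

We compare the sweep with a **reverse process**, which is a forest version of ancestor sampling (Lindsten, Jordan, and Schön 2014; see Finke 2015 for its duality with backward sampling). Start with $t^k=t'$. For $i=k,\dots,1$:

1. Write $t^i=c_i[s_i]$, splitting at $v_i$.
2. Fill all unfilled pools at nodes $v\preceq v_i$ in a fixed bottom–up order. Plant $t_v$ whenever $v\in t$, and additionally plant $s_i$ at $v_i$.
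3. If $i\ge2$, draw $r_i$ from $U_i$ and set $t^{i-1}=c_i[r_i]$.

The pool at $v_i$ is not filled before stage $i$, because $v_i\preceq v_j$ implies $j\le i$. The tree $t^i$ has positive score and has the same hyperedges as $t'$ at $v_1,\dots,v_i$. If $v_j$ is a child of $v_i$, then no node visited between them is an ancestor or descendant of $v_j$. The subtree of $s_i$ at $v_j$ is therefore $r_j$, which is in its pool. So $p_{v_i}(s_i)>0$, the process is well defined, and it produces a run ending in $t'$. The same observation gives

$$\prod_{i=1}^k\psi_{v_i}(s_i)=\prod_{j=2}^k\phi_{v_j}(r_j). \tag{4}$$

We write $R_{t,t'}$ for the probability of a run under the reverse process, and $\mathbb E_{t,t'}$ for its expectation.

**Lemma 1**
The distribution $P$ is stationary for $M$, and

$$M(t,t')\ge(1-1/N)^n\,g(t')\;\mathbb E_{t,t'}[1/\hat Z].$$

**Proof**
Suppose that a pool has $N'$ random draws, and we replace one of them by a planted tree $s$. By the multinomial formula, the probability of a given multiset is multiplied by $m'(s)/(N'p_v(s))$, where $m'(s)$ counts the copies of $s$ beyond those already planted. By Equation (2), this factor equals $\phi_v(s)/\psi_v(s)$ if nothing was planted before. If one tree was planted before, it is at most $N/(N-1)$ times that ratio.

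Consider a run with $R_{t,t'}>0$. It also has $F_t>0$. The additional planted trees contribute to $R_{t,t'}/F_t$ the factor

$$\theta\prod_{i=1}^k\frac{\phi_{v_i}(s_i)}{\psi_{v_i}(s_i)},$$

where $\theta\le(1-1/N)^{-n}$, and $\theta=1$ if $t=\emptyset$. The updates contribute

$$\frac1{U_1(s_1)}\prod_{i=2}^k\frac{U_i(r_i)}{U_i(s_i)}=\frac{\hat Z}{g(t^1)\phi_{v_1}(s_1)}\prod_{i=2}^k\frac{g(t^{i-1})\,\phi_{v_i}(r_i)}{g(t^i)\,\phi_{v_i}(s_i)} .$$

Multiplying the two and using Equation (4) yields

$$R_{t,t'}/F_t=\theta\hat Z/g(t'). \tag{5}$$

Solving for $F_t$ and summing over these runs proves the inequality.

For stationarity, apply the planting formula at every node of $t$. The factors telescope to $\mu_t(\omega)=\mu_\emptyset(\omega)\phi_{\rm root}(t)$, both sides being zero if $t$ is not in the root pool. Hence

$$\sum_tP(t)\mu_t(\omega)=\mu_\emptyset(\omega)\hat Z/Z .$$

A run ending in $t'$ with $F_\emptyset>0$ also has $R_{\emptyset,t'}>0$, because each $s_i$ and $r_i$ is in its pool and each $t^i$ has positive score. Summing over runs ending in $t'$ and using Equation (5) with $\theta=1$ gives

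$$\sum_tP(t)M(t,t')=\sum_{\rm runs}F_\emptyset\frac{\hat Z}Z=\frac{g(t')}Z\sum_{\rm runs}R_{\emptyset,t'}=P(t').\qquad■$$

It remains to show that planting does not inflate $\hat Z$ too much. In the reverse process, the tree planted at one node can depend on the pools in other branches, so even pools with disjoint descendants are dependent. The next lemma allows such dependence.

**Lemma 2**
Fill the pools in a fixed bottom–up order, planting a fixed number $k_v\le N$ of trees at each node $v$. The planted trees may depend arbitrarily on all earlier random choices. Then

$$\mathbb E[\hat Z]\le Z\prod_v(1+k_vC/N).$$

**Proof**
Put $x_v=k_vC/N$ and $\langle f,h\rangle=\sum_sf(s)h(s)$. At any stage of the process, define functions $h_v$ on $T_v$ bottom–up. If the pool at $v$ has been filled, let $h_v=\phi_v$. Otherwise let

$$h_v(s)=\bar h_v(s)+x_v\langle q_v,\bar h_v\rangle,\qquad\text{where }\ \bar h_v(e(s_1,\dots,s_k))=\prod_ih_{u_i}(s_i). \tag{6}$$

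Let $\Phi=\langle g,h_{\rm root}\rangle$. At the end, $\Phi=\hat Z$. At the start, induction and the disjointness of descendants give $h_v\le\prod_{u\preceq v}(1+x_u)$, and so $\Phi\le Z\prod_v(1+x_v)$. It suffices to show that filling one pool does not increase $\Phi$ in conditional expectation.

Let $\Lambda_u$ be the set of nonnegative linear combinations of the functions $s\mapsto g_v(c[s])$ on $T_u$, over all $v$ and all contexts $c$ from $v$ to $u$. By Equation (1),

$$\lambda(s)\le Cq_u(s)\langle\lambda,1\rangle\qquad\text{for }\lambda\in\Lambda_u. \tag{7}$$

Suppose that the pool at $u$ is filled next, and regard $h_u$ as a variable. We claim that for all $v\succeq u$ and $\lambda\in\Lambda_v$,

$$\langle\lambda,h_v\rangle=\alpha+\langle\lambda',h_u\rangle,$$

where $\alpha$ and $\lambda'\in\Lambda_u$ do not depend on $h_u$.

The claim is trivial for $v=u$, and we proceed upward by induction. A node $v\succ u$ is unfilled, so Equation (6) gives $\langle\lambda,h_v\rangle=\langle\tilde\lambda,\bar h_v\rangle$ with $\tilde\lambda=\lambda+x_v\langle\lambda,1\rangle q_v$. Group the terms by their top hyperedge $e$. At most one tail $u_j$ of $e$ satisfies $u_j\succeq u$, and the factors at all other tails do not depend on $h_u$. If there is no such tail, the group contributes to $\alpha$.

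Otherwise, fix the subtrees at the other tails. As a function of $s_j$, the value $\lambda(e(\dots,s_j,\dots))$ belongs to $\Lambda_{u_j}$, since we have only extended each context. The value $q_v(e(\dots,s_j,\dots))$ is a nonnegative multiple of $g_{u_j}(s_j)$, so it also belongs to $\Lambda_{u_j}$. Applying the induction hypothesis at $u_j$ and summing proves the claim.

Thus $\Phi=\alpha+\langle\lambda,h_u\rangle$ for some $\lambda\in\Lambda_u$ determined by the past. If $\hat B_u=0$, then $h_u$ is replaced by zero and there is nothing to prove. Otherwise, before the pool is filled,

$$\langle\lambda,h_u\rangle=\langle\lambda,\psi_u\rangle+x_u\frac{\hat B_u}{B_u}\langle\lambda,1\rangle. \tag{8}$$

Afterward, each member $s$ contributes $\hat B_u\lambda(s)/(Nb_u(s))$ to $\langle\lambda,\phi_u\rangle$. For a random draw, the expected contribution is at most $\langle\lambda,\psi_u\rangle/N$. For a planted tree, Equation (7) bounds the contribution by $(C/N)(\hat B_u/B_u)\langle\lambda,1\rangle$, whichever tree it is. The expected total is therefore at most (8). ■

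Together, the two lemmas give our main result.

**Theorem 1**
Let $P$ be any distribution on the trees of a forest, with zero probabilities allowed. Take any guide for $P$, with context constant $C$, any top–down schedule as defined in Section 2.2, and any $N\ge2$. Then $P$ is stationary for Algorithm 1, and for all $t,t'$ in its support and all $j\ge1$,

$$M^j(t,t')\ge(1-\rho^j)P(t'),\qquad \rho=1-\frac{(1-1/N)^n}{(1+C/N)^{2n}} .$$

Here $\rho<1$ and $\rho\le3Cn/N$. In particular, the total variation distance from $P$ after $j$ sweeps is at most $\rho^j$, which is at most $2^{-j}$ when $N\ge6Cn$.

**Proof**
In the reverse process, the order of filling is determined by $t'$. The number of trees planted at $v$ is $k_v=\mathbf 1[v\in t]+\mathbf 1[v\in t']$. Lemma 2 gives $\mathbb E_{t,t'}[\hat Z]\le Z(1+C/N)^{2n}$. By Lemma 1 and Jensen's inequality, $M(t,t')\ge(1-\rho)P(t')$.

Suppose that the current law is $(1-\delta)P+\delta\nu$ for a distribution $\nu$ on the support of $P$. By stationarity, the next law is at least $(1-\delta)P+\delta(1-\rho)P=(1-\delta\rho)P$. Induction proves the bound on $M^j$.

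Finally, $1-\prod_iy_i\le\sum_i(1-y_i)$ for $y_i\in[0,1]$. Hence $\rho\le n/N+2Cn/N\le3Cn/N$. ■

In the setting of the original theorem, a guide can be built from evaluations of $P$ alone.

**Corollary 1**
Suppose that $P$ is strictly positive, and that

$$P(c[s])\,P(c'[s'])\le\kappa\,P(c[s'])\,P(c'[s])$$

for a given $\kappa$, all nodes $u$, all contexts $c,c'$ from the root to $u$, and all $s,s'\in T_u$. For $0<\varepsilon\le\frac12$, a sample within total variation distance $\varepsilon$ of $P$ can be drawn with $O(|E|+\kappa^{2d+1}n|V|\log(1/\varepsilon))$ evaluations of $g=ZP$.

**Proof**
For each $v$, fix a context $c_v$ from the root and a reference tree in $T_v$. Set $g_v(s)=g(c_v[s])$. Choose $a(e)$ so that $b_v=g_v$ on the tree formed from $e$ and the reference trees at its tails. This takes $O(|E|)$ evaluations.

For any context $c$ from $v$ to $u$, the ratio $g_v(c[s])/g_u(s)$ varies with $s$ by a factor of at most $\kappa$. Replacing the reference children one at a time shows that $\kappa^{-d}\le g_u/b_u\le\kappa^d$. Therefore

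$$g_v(c[s])\,b_u(s')\le\kappa^{2d+1}\,b_u(s)\,g_v(c[s']).$$

Summing over $s'$ gives $C\le\kappa^{2d+1}$. A sweep uses $O(N|V|)$ evaluations, and Theorem 1 applies with $N=\lceil6\kappa^{2d+1}n\rceil$. ■

The distribution of Proposition 1 has $\kappa=1$, so pools of size $6n$ give error at most $2^{-j}$ after $j$ sweeps.

### 2.4 Composed Rules

For TSGs, an inequality in one direction suffices. A **rule** is a connected fragment of a tree, consisting of one or more hyperedges. A **derivation** is a tree whose non-root nodes are each marked *cut* or *joined*. The cut nodes divide it into rules, and the target probability is proportional to $\prod_rw(r)$.

**Definition 1**
A nonnegative weight function $w$ has **gain** at most $K$ if $w(r)\le Kw(r')w(r'')$ whenever cutting $r$ at one internal node produces $r'$ and $r''$.

A composed rule may thus have any weight from zero up to this bound. The condition does not force rules to be small. If $w(r)=n^{|r|-1}$, where $|r|$ counts hyperedges, the gain is $n$, and the whole tree is a single rule with probability greater than $1/3$.

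Nor does the condition make exact inside probabilities tractable. Take a path of $n\ge2$ nodes with two parallel hyperedges each. Give proper fragments weight $1$, and give complete paths arbitrary weights in $\{0,1\}$. The gain is at most $1$, but computing the total weight exactly takes $2^n$ evaluations.

Rules already observed in a corpus can be far heavier than their parts, so we also allow an explicit list of exceptions.

**Theorem 2**
Let $w=w_0+w_1$, where $w_0$ has gain at most a given $K>0$, and $w_1\ge0$ is supported on a given list $L$ of fragments of the forest. Assume that some derivation has positive weight. For $0<\varepsilon\le\frac12$, a derivation whose law is at least $(1-\varepsilon)P$ pointwise can be drawn with

$$O\big(|E|+(1+K)^{d+1}\,n\,|V|\log(1/\varepsilon)\big)$$

evaluations of $w_0$. The method makes $\lceil\log_2(1/\varepsilon)\rceil$ sweeps of Algorithm 1 with $N=\lceil6(1+K)^{d+1}n\rceil$.

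**Proof**
Label each rule of a derivation $0$ or $1$, allowing label $1$ only for rules in $L$. Let $W$ be the product of the corresponding values of $w_0$ and $w_1$. Sampling in proportion to $W$ and erasing the labels gives $P$. Let $I_v$ be the total weight of the labeled derivations at $v$.

*The forest.* Make two copies of each node: $v^\circ$, which must be cut, and $v^*$, which may be cut or joined.

- For each $e\in E$ with head $v$ and tails $u_i$, create three hyperedges with tails $u_i^*$: a cut one into $v^\circ$, a cut one into $v^*$, and a joined one into $v^*$. The cut ones have $a=w_0(e)$, and the joined one has $a=Kw_0(e)$.
- For each $r\in L$ with root $v$ and frontier nodes $u_i$, create cut hyperedges into $v^\circ$ and $v^*$, with tails $u_i^\circ$ and $a=w_1(r)$.

Take the $\circ$ copy of the root as the new root, and discard unreachable nodes. Tails still have disjoint descendants, and trees still have at most $n$ nodes. Call a tree cut or joined according to its top hyperedge. The cut trees at either copy of $v$ correspond bijectively to the labeled derivations at $v$. The joined trees at $v^*$ correspond to those whose top rule has label $0$.

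*The guide.* Give a cut tree $s$ the score $W(s)$, and a joined tree the score $KW(s)$. Let $x$ be a copy of $v$. If the top rule of $s\in T_x$ has label $1$, then $g_x(s)=b_x(s)$. Otherwise, detach the joined children one at a time and apply Definition 1. In both cases,

$$g_x(s)\le b_x(s),$$

so we have a guide. The scores at $u^*$ sum to at most $(1+K)I_u$, and those at $u^\circ$ sum to $I_u$. Summing over the hyperedges and listed rules at $v$, we get

$$B_x\le(1+K)^{d+1}\Big(\sum_ew_0(e)\prod_iI_{u_i}+\sum_rw_1(r)\prod_iI_{u_i}\Big)\le(1+K)^{d+1}I_v. \tag{9}$$

The last step holds because the two sums count disjoint sets of labeled derivations at $v$.

*The context constant.* Let $c$ be a context from $y$ to $x$. Weights factor at a cut node, so there is a number $f\ge0$ such that $g_y(c[s])=fW(s)$ for all cut trees $s$. Consequently,

$$\sum_{s'}g_y(c[s'])\ge fI_v .$$

For a joined tree, $g_y(c[s])\le KfW(s)$. This follows from Definition 1 if $c$ is nonempty, and holds with $f=1$ if $c$ is empty. For every $s$, Equation (9) now gives

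$$g_y(c[s])\le fg_x(s)\le fB_x\,q_x(s)\le(1+K)^{d+1}q_x(s)\sum_{s'}g_y(c[s']).$$

Thus $C\le(1+K)^{d+1}$, and Theorem 1 gives the stated accuracy.

*The cost.* We evaluate $w_0(e)$ once for each $e\in E$. If $w_0(r)>0$, every hyperedge of $r$ has positive $w_0$. Some derivation of positive weight therefore uses only single hyperedges and listed rules, and a bottom–up pass finds one to serve as the initial tree.

With each pool member, store the weight of its top rule and the product of its remaining weights. Scoring a new member takes at most one evaluation, for its top rule. In Equation (3), the only part of the context that matters is the rule meeting the visited node, so an update takes at most $N+1$ evaluations. A sweep thus uses $O(N|V|)$ evaluations. ■

The remaining work is comparable. Let $D\ge1$ bound both $d$ and the number of frontier nodes of a listed rule. With trees represented by pointers and draws made by the alias method (Walker 1977), a sweep takes $O(D(|E|+|L|+N|V|))$ arithmetic operations outside the evaluations of $w_0$.

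## 3. Comparison with Arbitrary Sampling Methods

We now ask how much of this cost is unavoidable. Take $L$ to be empty. Consider any randomized algorithm that knows the forest and $K$, learns $w$ through at most $X$ evaluations, and outputs a derivation. Call it **accurate** if its output is within total variation distance $1/10$ of $P$ for every $w$ of gain at most $K$ and positive total weight.

**Theorem 3**
Every accurate algorithm obeys the following bounds.

(a) On every forest and for every $K>0$, we have $X\ge\frac45|E|-n$.

(b) For all integers $d,\ell\ge1$ and $K=16^\ell$, there is a forest with $d\ell+1$ nodes, $2d\ell+1$ hyperedges, and at most $d$ tails per hyperedge, on which $X\ge\frac25K^{(d+1)/8}-1$.

(c) Fix an integer $\ell\ge2$, and let $K=d=1$. For all integers $J\ge2$ and $h\ge2^{\ell+2}\ln(360J)$, there is a forest with $n=\ell h+1$, $|V|=J\ell h+1$, and $|E|=O(n^{1/\ell}|V|)$, on which $X=\Omega(n|V|/\log^2J)$. The constant depends only on $\ell$.

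**Proof**
(a) Give composed rules weight $0$ and single hyperedges weight $1$. Choose a hyperedge $e^*$ uniformly, and raise its weight until the trees containing it have probability at least $0.9$. The output contains $e^*$ with probability at least $0.8$. Until it evaluates $e^*$, the algorithm behaves as it does on the unmodified weights. There it evaluates at most $X$ hyperedges and outputs at most $n$. Hence $(X+n)/|E|\ge0.8$.

(b) The root has one hyperedge with $d$ tails. Each tail begins a path of $\ell$ nodes with two parallel hyperedges each. There are $4^{d\ell}$ derivations. Choose a tree $t^*$ uniformly, and put $m=\lfloor d/2\rfloor$.

For a rule $r$ containing the root hyperedge, let $S(r)$ be the set of paths that it contains completely. If $|S(r)|>m$ and $r$ agrees with $t^*$ on all these paths, call $r$ *heavy* and set $w(r)=K^{|S(r)|-m}$. All other rules have weight $1$. One cut removes at most one path from $S(r)$, so the gain is at most $K$.

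The uncut tree $t^*$ has weight $K^{d-m}\ge4^{d\ell}$. Derivations with a heavy top rule therefore have probability at least $1/2$, and the algorithm outputs one with probability at least $2/5$. A fixed rule is heavy with probability at most $2^{-\ell(m+1)}\le K^{-(d+1)/8}$. Until it finds a heavy rule, the algorithm behaves as it does for $w\equiv1$. Counting the top rule of its output as one more evaluation, we obtain $(X+1)K^{-(d+1)/8}\ge2/5$.

(c) The root has $J$ hyperedges of weight $1$, leading to disjoint paths. Each path has $h$ blocks of $\ell$ nodes, and each of these nodes has $\sigma=\lceil(10h)^{1/\ell}\rceil$ parallel hyperedges. A rule covering a proper part of one block has weight $1$. Each of the $\sigma^\ell$ rules covering exactly a given block has an independent random weight in $\{0,1\}$. All remaining rules have weight $0$. The gain is at most $1$.

Put $A=2^{\ell-1}-\frac12\ge\frac32$, and define $\delta$ by $(1+\delta/A)^h=360J$. The assumption on $h$ gives

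$$\delta\le2^\ell\ln(360J)/h\le1/4 .$$

In experiment $j$, the random bits have mean $\frac12+\delta$ on path $j$ and mean $\frac12$ elsewhere. In experiment $0$, they all have mean $\frac12$.

Up to the common factor $\sigma^{\ell h}$, the total weight of a path is the product over its blocks of $2^{\ell-1}-1+\beta$, where $\beta$ is the average of the block's bits. In experiment $j$, the weight of path $j$ has mean $360JA^h$. Its variance divided by its squared mean is at most

$$\big(1+1/(9\sigma^\ell)\big)^h-1\le\exp(1/90)-1<1/80 .$$

By Chebyshev's inequality, this weight is at least $180JA^h$ with probability at least $0.95$. By Markov's inequality, the other paths total at most $20JA^h$ with probability at least $0.95$. When both events occur, $P$ gives path $j$ probability at least $0.9$. The output thus uses path $j$ with probability at least $0.9\cdot0.8=0.72$.

Let $X_j$ be the expected number of distinct bits read on path $j$ in experiment $0$, so that $\sum_jX_j\le X$. By the chain rule, the relative entropy of the algorithm's transcript in experiment $0$ with respect to experiment $j$ is $-\frac12X_j\ln(1-4\delta^2)\le4\delta^2X_j$. Applying Pinsker's inequality and averaging over $j$ gives

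$$0.72\le1/J+\delta\sqrt{2X/J}.$$

Hence $X\ge J/(50\delta^2)=\Omega(Jh^2/\log^2J)$, as required. ■

Taking $J=2$ in part (c) gives $X=\Omega(n|V|)$ on forests with $|E|=o(n|V|)$. For fixed $K\ge1$, $d\ge1$, and $\varepsilon\le1/10$, neither term of Theorem 2 can therefore be reduced by more than a constant factor in general. Part (b) shows that the exponent of $K$ must grow linearly with $d$. These are separate bounds, and we do not claim that their product is necessary.

## 4. Application to Grammar Learning

Chung et al. (2014) resample one sentence at a time under the Dirichlet process weights

$$w(r)=\frac{n_r+\alpha P_0(r)}{\nu+\alpha},$$

where $n_r$ counts the uses of $r$ in the other sentences and $\nu$ is the total count. Take $w_1(r)=n_r/(\nu+\alpha)$, and let $L$ list the fragments that match an observed rule. If the base distribution $P_0$ has gain at most $K_0$, the remaining term has gain at most $K_0(\nu+\alpha)/\alpha$.

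Theorem 2 thus applies to any such $P_0$ that can be evaluated, without the context-free decomposition used by Cohn and Blunsom (2010). Both $K$ and $|L|$ can be large in this application. Stationarity, however, holds for every $N\ge2$, so smaller pools still give a valid sampler.

The phrase decomposition forest of a sentence pair with $m$ source words has $|V|=O(m^2)$, $|E|=O(m^3)$, and $n=O(m)$. Theorem 2 then needs

$$O\big((1+K)^{d+1}m^3\log(1/\varepsilon)\big)$$

evaluations. A monotone one-to-one alignment has $d=2$ and $|E|=\Theta(m^3)$. On these forests, for fixed $K$ and $\varepsilon\le1/10$, Theorem 3(a) shows that this number is optimal. It is of the same order as the cost of the inside algorithm with minimal rules alone.

## 5. Conclusion

The original top–down sampler can take exponentially long to converge. Drawing its alternatives from reweighted pools gives a chain that converges at an explicit rate, for every target distribution, from any tree in its support. For TSG weights of polynomially bounded gain on forests of bounded arity, the number of weight evaluations is polynomial, with no limit on the size of rules.

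We have not evaluated the sampler experimentally, and the pool sizes that suffice in practice remain to be measured. It is also open where the best exponent of $K$ lies between $(d+1)/8$ and $d+1$.
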